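# Do long vectors help in the adversarial Witsenhausen counterexample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover and Sahai introduced a worst-case version of Witsenhausen's counterexample in which the initial state is arbitrary, each noise coordinate is bounded, and the cost is quadratic. They found its optimal cost to within a factor of $2\pi e$, using bounds that do not depend on the vector length. We ask whether the optimal cost itself does. With noise bound $1$ and input weight $k^2$, we first solve the scalar problem exactly: for every $k>0$ a uniform quantizer is optimal, and the cost is $\min_{n\ge1}(k^2+(n-1)^2)/n^2$. We then show that sufficiently long vectors are strictly cheaper for every $k>0$, and we determine the gain at both extremes of $k$. As $k\to0$, the infinite-length cost per dimension is $\frac{2}{\pi e}k^2+O(k^4)$, against $k^2$ for scalars. As $k\to\infty$, it is $1-\frac{37}{9}k^{-2}+O(k^{-4}\ln k)$, against $1-k^{-2}+O(k^{-4})$. The latter result rests on a new lower bound that holds at every length. For a fixed $k$, we only bound the infinite-length cost.

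## I. Introduction

Witsenhausen's counterexample [1] isolates *implicit communication*: one controller moves the state so that another can estimate it. Under an induced-norm criterion this effect disappears, and linear strategies are optimal [3] (see also [4]). Grover and Sahai [2] showed that it survives in a worst-case model, provided that the noise has a known amplitude bound. In their model, quantization strategies of the kind studied by Mitter and Sahai [5], together with the zero-input strategy, come within a factor of $2\pi e\approx17$ of the optimum.

Their problem is posed for vectors of any length, yet the length appears in neither of their bounds. Should it matter? With Gaussian noise there is a clear reason why it does [6], [7]. A long noise vector concentrates near a sphere, so a vector quantizer can avoid the occasional large errors of a scalar one. That reason is absent here. An adversary obeys no law of large numbers, the cost is additive, and the noise ranges over a cube, whose translates by the scalar quantization points already tile space. It would be natural to expect the vector problem to be a stack of scalar ones.

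To test this, we need the scalar optimum exactly. For the Gaussian problem, recent work identifies the region of linear optimality [8] and encloses the optimal cost tightly at the benchmark parameters [9]. For the adversarial problem we know of no improvement on [2]. In Section III we solve its scalar case in closed form. The optimal strategy is nonlinear for every input weight $k^2$. For $k^2>1/3$ it places the quantization points so close together that the second controller can confuse them.

In Section IV we show that long vectors do better. The first controller can adapt its quantizer to the initial state and announce the choice through the plant. This replaces the worst-case input cost by an average, saving a factor of $3$. When inputs are cheap, the shaping gain $\pi e/6$ of vector quantization is available as well, with no decoding errors at all. The total gain is $\pi e/2$, and the lower bound of [2] turns out to be asymptotically exact. When inputs are expensive, that bound stays below a quarter of the linear cost, while the true cost approaches the linear cost. We prove a new bound for this regime. It shows that the saving over linear control is asymptotically $37/9$ times larger for long vectors than for scalars.

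Our strategies adapt familiar tools: dithering [10], signaling by the choice of a quantizer [11], binning against a known state [12], and shaping [13]. For Gaussian versions of the counterexample, Zhao, Oechtering and Le Treust use block codes to remove the estimation cost [14], and piecewise-constant inputs at low power [15]. Our lower bound passes from one dimension to many by the induction used for the Prékopa–Leindler inequality and for Maurey's infimal-convolution inequalities [16]. Its one-dimensional step uses monotone transport, which Wu and Verdú [17] brought to the counterexample.

## II. Notation and problem statement

Bold letters denote vectors of length $m$, $\|\cdot\|$ is the Euclidean norm, and $a^+=\max\{a,0\}$. A strategy is a pair of Borel maps $\gamma=(\gamma_1,\gamma_2)$. The state evolves as
$$\mathbf x_1=\mathbf x_0+\gamma_1(\mathbf x_0),\qquad \mathbf x_2=\mathbf x_1-\gamma_2(\mathbf x_1+\mathbf z).$$
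For $k>0$, the optimal cost is
$$J_m(k)=\inf_\gamma\ \sup_{\mathbf x_0\in\mathbb R^m,\ \|\mathbf z\|_\infty<1}\ \frac1m\Big(k^2\|\gamma_1(\mathbf x_0)\|^2+\|\mathbf x_2\|^2\Big).$$
The noise bound in [2] is $\sqrt3$, which multiplies all costs by $3$. In our units, Theorem 4 of [2] and its proof give
$$\frac{2}{\pi e}\cdot\frac{k^2}{1+k^2}\ \le\ J_m(k)\ \le\ \min\{k^2,1\}.\tag{1}$$

Strategies can be run side by side, so $mJ_m$ is subadditive in $m$. Hence $J_\infty:=\lim_m J_m$ exists and equals $\inf_mJ_m$. The best linear strategy costs exactly $1$, because a linear $\gamma_1$ of finite cost must vanish.

## III. The scalar problem

### A. Upper bound on costs

**Theorem 1.** *For every $k>0$,*
$$J_1(k)\le J^*(k):=\min_{n=1,2,\dots}\frac{k^2+(n-1)^2}{n^2}<1 .$$

*Proof.* The first controller moves the state to the nearest point of $\frac2n\mathbb Z$, using an input of size at most $1/n$. At most $n$ of these points are consistent with the observation. The second controller outputs their midpoint, with error at most $(n-1)/n$. The resulting bound tends to $1$ from below as $n\to\infty$, so its minimum exists and is less than $1$. ∎

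Put $p=1+k^2$. We will use the identity
$$p\,(r^2+k^2\rho^2)=k^2(r+\rho)^2+(k^2\rho-r)^2.\tag{2}$$
Taking $(r,\rho)=(1-\frac1n,\frac1n)$ gives
$$J^*(k)=\frac{k^2+\epsilon^2}{1+k^2},\qquad \epsilon:=\min_{n\ge1}\Big|\frac pn-1\Big|\le\frac1{2\lfloor p\rfloor+1}.\tag{3}$$
The bound on $\epsilon$ follows from $n(\frac pn-1)+(n+1)(1-\frac p{n+1})=1$ with $n=\lfloor p\rfloor$.

### B. Uniform quantizers are exactly optimal

**Theorem 2.** *For every $k>0$, $J_1(k)=J^*(k)$.*

*Proof.* Suppose that some strategy costs less than $J$, where $J<J^*(k)$.

*Reduction to a discrete set.* For each value $s$ taken by $x_1$, let
$$r(s)=\sup_{|z|<1}|s-\gamma_2(s+z)|,\qquad \rho(s)=\sqrt{J-r(s)^2}\,/k .$$
The intervals $(s-\rho(s),s+\rho(s))$ cover $\mathbb R$ and have bounded lengths. Choose a locally finite subcover, and discard every interval that lies inside another. List the remaining centers in increasing order as $s_i$, $i\in\mathbb Z$, with values $r_i,\rho_i$. Both endpoints of the intervals increase with $i$, so consecutive intervals overlap. Also, two states less than $2$ apart can produce the same observation. Therefore
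$$s_{i+1}-s_i\le\rho_i+\rho_{i+1},\tag{4}$$
$$|s_j-s_i|\le r_i+r_j\quad\text{whenever } |s_j-s_i|<2.\tag{5}$$

Since $r_i^2+k^2\rho_i^2=J$, Cauchy–Schwarz gives $r_i+\rho_i\le M:=\sqrt{pJ}/k$. Let $r_*=\inf_i r_i$ and $\rho^*=\sup_i\rho_i$, so that $r_*^2+k^2(\rho^*)^2=J$. Define $j=j(i)$ by $s_j<s_i+2\le s_{j+1}$. Then
$$2\le s_{j+1}-s_i\le r_i+r_j+\rho_j+\rho_{j+1}\le r_i+M+\rho^*.\tag{6}$$
In particular $r_*+\rho^*\ge2-M$, so the following lemma applies to $(r_*,\rho^*)$.

**Lemma 1.** *Let $0<J<J^*(k)$ and $M=\sqrt{pJ}/k$. If $r,\rho\ge0$ satisfy $r^2+k^2\rho^2=J$ and $r+\rho\ge2-M$, then $3\sqrt J+M+\rho<4$.*

*Proof.* See Appendix A. ∎

*The points form interlacing clusters.* Let $\delta=2-2\sqrt J>0$. By (5), no two points are at a distance in $(2-\delta,2)$. By (6), Lemma 1 and $r_i\le\sqrt J$,
$$s_{j(i)+1}<s_i+2+\delta.\tag{7}$$
Call gap $i$ *wide* if $s_{i+1}-s_i\ge\delta$, and *narrow* otherwise. Then:

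- (a) Gap $j(i)$ is wide, because $s_{j(i)}\le s_i+2-\delta$.
- (b) If gap $i$ is narrow, then $j(i+1)=j(i)$. Otherwise $s_{j(i)+1}-s_{i+1}$ would lie in $(2-\delta,2)$.
- (c) If gap $i$ is wide, then $j(i+1)>j(i)$, by (7).

By (a), the wide gaps cut the points into finite clusters. Let $\alpha_l\le\omega_l$ be the first and last points of the $l$th cluster. By (a) and (b), there is an integer $N_l\ge1$ with
$$\omega_{l+N_l-1}-\alpha_l<2\le\alpha_{l+N_l}-\omega_l.\tag{8}$$
By (c), $N_l$ is nondecreasing in $l$. It is bounded because $(N_l-1)\delta<2$. Hence it equals a constant $N$ for all large $l$.

*Averaging.* Average over $l=1,\dots,L$, and let $L\to\infty$ along a subsequence on which the following bounded averages converge. Let $G$ be the mean wide gap and $w$ the mean cluster width. Let $r$ and $\rho$ be the means of $\frac12(r(\alpha_l)+r(\omega_l))$ and $\frac12(\rho(\alpha_l)+\rho(\omega_l))$. Convexity gives $r^2+k^2\rho^2\le J$, while (4), (5) and (8) give
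$$G\le2\rho,\qquad (N-1)G+Nw\le2r,\qquad NG+(N-1)w\ge2 .$$
Put $q=\min\{k^2,2N-1\}$ and $Q=q+(N-1)^2\le N^2$. By Cauchy–Schwarz,
$$2\sqrt{QJ}\ \ge\ 2(N-1)r+2q\rho\ \ge\ QG+N(N-1)w\ \ge\ \frac QN\big(NG+(N-1)w\big)\ \ge\ \frac{2Q}N .$$
Thus $J\ge Q/N^2=\min\{(k^2+(N-1)^2)/N^2,\,1\}\ge J^*(k)$, a contradiction. ∎

*Remark:* The optimal index passes from $n$ to $n+1$ at $k^2=(2n^2-1)/(2n+1)$. The error-free quantizer of [2] has $n=1$, so it is optimal for scalars exactly when $k^2\le1/3$.

## IV. The vector problem

### A. Upper bounds on costs

**Theorem 3.** *For every $k>0$,*
$$J_\infty(k)\le\min\Big\{J_1\big(k/\sqrt3\big),\ \frac{2k^2}{\pi e}\Big\}.$$
*Further, $J_\infty(k)\le1-\frac{37}{9}k^{-2}+O(k^{-4})$ as $k\to\infty$.*

*Proof.* We first remove the adversary's control over the initial state.

**Lemma 2.** *Suppose that a scalar strategy costs at most $\phi(x_0)$ for all $|z|<1$, where $\phi$ is periodic and Riemann integrable over a period, with mean $\bar\phi$. Then $J_\infty\le\bar\phi$.*

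*Proof.* Let $L$ be the period and fix $\varepsilon>0$. Choose $N$ so that $\frac1N\sum_{j=0}^{N-1}\phi(x-jL/N)\le\bar\phi+\varepsilon$ for all $x$. For each $\mathbf x_0$, some $j\in\{0,\dots,N-1\}$ then satisfies
$$\sum_{i<m}\phi(x_{0,i}-jL/N)\le(m-1)(\bar\phi+\varepsilon).$$
The first controller moves the last coordinate to the nearest point of $2j+2N\mathbb Z$, at a cost of at most $k^2N^2$. By rounding to an even integer, the second controller recovers that coordinate, and hence $j$. On the other coordinates, both use the scalar strategy translated by $jL/N$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

*Shifted quantizers:* For the strategy of Theorem 1, we may take $\bar\phi=k^2/(3n^2)+(1-1/n)^2$. Minimizing over $n$ gives $J_1(k/\sqrt3)$.

*Cheap inputs:* Fix an integer $q\ge1$, and put $R=\sqrt n\,(q/\sqrt{2\pi e}+1)$. We claim that for large $n$, the points of $\mathbb Z^n$ can be colored by $(\mathbb Z/q\mathbb Z)^n$ so that every color occurs within distance $R$ of every integer point.

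Color the residue classes modulo $L=\lceil2R\rceil+1$ independently and uniformly. The number of integer points in a ball of radius $R$ is at least the volume of a ball of radius $R-\sqrt n/2$. This volume is $(q+\sqrt{\pi e/2}+o(1))^n$, which exceeds $(q+1)^n$ for large $n$. The points are distinct modulo $L$, so the probability of failure is at most $(Lq)^n\exp(-(1+1/q)^n)$. This tends to zero, which proves the claim.

Divide the state into blocks $0,1,\dots,B$ of length $n$. The first controller works *backward*, moving each block $i\ge1$ to a point $\frac2q v_i$ with $v_i\in\mathbb Z^n$. In block $B$ it takes the nearest such point. In block $i<B$ it takes the nearest one for which $v_i$ has color $v_{i+1}\bmod q$. Each of these inputs has norm at most $\frac2q(R+\sqrt n/2)$. Finally, it moves block $0$ to the nearest point of $2v_1+2q\mathbb Z^n$.

The second controller works *forward*. It recovers block $0$ by rounding, and so learns $v_1\bmod q$. Once $v_i\bmod q$ is known, block $i$ lies in a known translate of $2\mathbb Z^n$ and is recovered exactly. The color of $v_i$ then reveals $v_{i+1}\bmod q$. Thus $\mathbf x_2=0$, and the cost is at most
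$$k^2\Big(\sqrt{\tfrac2{\pi e}}+\tfrac3q\Big)^2+\frac{k^2q^2}{B+1}.$$
Let $B\to\infty$ and then $q\to\infty$.

*Expensive inputs:* Let $n=\lceil9k^2/64\rceil$, $h=1/n$, and $\ell=k^2h=\frac{64}9+O(k^{-2})$. Define
$$\gamma_2(y)=1+(2j+1)h\quad\text{for } 2jh\le y-1<2(j+1)h,\ j\in\mathbb Z .$$
If $x_1=0$, the output lies in $[h-1,1-h]$, so the error is at most $1-h$. If $0<x_1<2h$, the output lies in $[h-1,h+1]$, so the error is at most $1+|x_1-h|$. These bounds repeat with period $2h$.

For large $k$ and $x_0=\xi/k^2\in[0,h]$, the first controller acts as in the table. The cost is at most $1+k^{-2}\varphi(\xi)+O(k^{-4})$, uniformly in $\xi$.

| Range of $\xi$ | $x_1$ | $\varphi(\xi)$ |
|---|---|---|
| $[0,\frac{13}3]$ | $0$ | $\xi^2-2\ell$ |
| $(\frac{13}3,\ell-1)$ | $x_0+k^{-2}$ | $2(\ell-\xi)-1$ |
| $[\ell-1,\ell]$ | $h$ | $(\ell-\xi)^2$ |

Extend this rule by reflection about $h$, and then periodically. At $\ell=64/9$, the three pieces of $\varphi$ have integrals $-\frac{2795}{81}$, $\frac{400}{81}$ and $\frac{27}{81}$. Their sum is $-\frac{37}9\cdot\frac{64}9$. The mean of $\varphi$ is therefore $-\frac{37}9+O(k^{-2})$, and Lemma 2 completes the proof. ∎

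### B. A lower bound on the costs

From now on, $\lambda=37/9$.

**Theorem 4.** *Let $k>0$, $0<\beta<\frac12$ and $b=1/(1-2\beta)$. Suppose that both factors of*
$$\theta=\Big(1-\frac{\lambda\beta b^2}{k^2}\Big)\Big(1-2e^{-\beta k^2}\Big)$$
*are positive. Then for every $m\ge1$,*
$$J_m(k)\ge1+\frac{\ln\theta}\beta .$$

*Proof.* We consider an adversary who picks a corner of the noise cube at random and pays a linear penalty for straying from it. For $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ and a sign $\sigma=\pm1$, define
$$Tf(x)=\inf_s\big[f(s)+k^2(s-x)^2\big],\qquad A^\sigma f(y)=\inf_{|s-y|<1}\big[f(s)+2b\big(1-\sigma(s-y)\big)\big].$$

**Lemma 3.** *If $f$ is finite at only finitely many points, then*
$$\frac12\sum_{\sigma=\pm1}\int e^{-\beta A^\sigma f}\ \ge\ \theta\int e^{-\beta Tf}.$$

*Proof.* See Appendices B and C. ∎

Take a strategy of cost less than $J$, and let
$$f(\mathbf s)=\sup_{\|\mathbf z\|_\infty<1}\|\mathbf s-\gamma_2(\mathbf s+\mathbf z)\|^2 .$$
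The open balls $\{\mathbf x:f(\mathbf s)+k^2\|\mathbf s-\mathbf x\|^2<mJ\}$ cover $\mathbb R^m$. Fix $R>0$, and choose a finite set $S$ of centers whose balls cover $[-R,R]^m$. We may assume that $S\subset[-R-c,R+c]^m$, where $c=\sqrt{mJ}/k$. Redefine $f$ to be $+\infty$ off $S$.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Using a subscript to mark the coordinate on which an operator acts, put
$$F_i=A_1^{\sigma_1}\cdots A_i^{\sigma_i}\,T_{i+1}\cdots T_m f .$$
Operators on different coordinates commute, since they are infima. Apply all of them except the $i$th, and fix the other coordinates and signs. The resulting function of the $i$th coordinate is finite at only finitely many points. Lemma 3 and Tonelli's theorem thus give $\mathbb E\int e^{-\beta F_i}\ge\theta\,\mathbb E\int e^{-\beta F_{i-1}}$. Since $F_0<mJ$ on $[-R,R]^m$,
$$\mathbb E\int e^{-\beta F_m}\ge\theta^m(2R)^me^{-\beta mJ}.\tag{9}$$

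We now use the fact that the second controller does not know the signs. Fix $\mathbf y$ and let $\boldsymbol\eta=\gamma_2(\mathbf y)-\mathbf y$. For $\mathbf s\in S$ with $\|\mathbf s-\mathbf y\|_\infty<1$, put $\tau_i=1-\sigma_i(s_i-y_i)\in(0,2)$. Then $f(\mathbf s)\ge\sum_i(1-\tau_i-\sigma_i\eta_i)^2$, and
$$\begin{aligned}(1-\tau_i-\sigma_i\eta_i)^2+2b\tau_i&\overset{(a)}{\ge}1-2\sigma_i\eta_i+(\tau_i+\sigma_i\eta_i)^2+(b-1)\tau_i^2\\&\overset{(b)}{\ge}1-2\sigma_i\eta_i+2\beta\eta_i^2,\end{aligned}$$
where $(a)$ uses $2\tau_i\ge\tau_i^2$, and $(b)$ minimizes over $\tau_i$ and uses $(b-1)/b=2\beta$. Summing over $i$ bounds $F_m(\mathbf y)$ from below, and gives
$$\mathbb E\,e^{-\beta F_m(\mathbf y)}\le e^{-\beta m}\prod_i\cosh(2\beta\eta_i)\,e^{-2\beta^2\eta_i^2}\le e^{-\beta m}.$$
Also, $F_m=+\infty$ outside $[-R-c-1,R+c+1]^m$. Comparing with (9) and letting $R\to\infty$ gives $\theta e^{-\beta J}\le e^{-\beta}$, which is the claim. ∎

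For example, at $k=10$ the choice $\beta=0.08$ gives $J_m>0.933$ for all $m$, whereas the lower bound in (1) is about $0.232$. Theorems 2 and 3 give $J_1=100/101$ and $J_\infty<0.971$.

### C. Long vectors always help, and the bounds meet at both extremes

**Theorem 5.** *For every $k>0$,*
$$J_\infty(k)<J_1(k)\le\frac{2\pi e}{3}J_\infty(k).$$
*As $k\to0$,*
$$J_1(k)=k^2,\qquad J_\infty(k)=\frac2{\pi e}k^2+O(k^4).$$
*As $k\to\infty$,*
$$J_1(k)=1-\frac1{k^2}+O(k^{-4}),\qquad J_\infty(k)=1-\frac{37}{9k^2}+O\Big(\frac{\ln k}{k^4}\Big).$$

*Proof.* By Theorem 2, $J_1$ is strictly increasing, so $J_\infty(k)\le J_1(k/\sqrt3)<J_1(k)$. In (3) we have $\epsilon\le1/3$ and, taking $n=1$, $\epsilon\le k^2$. Hence $J_1\le\frac43k^2/(1+k^2)$, and (1) gives the factor $2\pi e/3$.

The formulas for $J_1$ follow from Theorem 2 and (3). The small-$k$ formula for $J_\infty$ follows from (1) and Theorem 3. For large $k$, take $\beta=6k^{-2}\ln k$ in Theorem 4. Then $b^2=1+O(\beta)$ and $e^{-\beta k^2}=k^{-6}$, so $\beta^{-1}\ln\theta=-\lambda k^{-2}+O(k^{-4}\ln k)$. Theorem 3 supplies the matching upper bound. ∎

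*Remark:* The best coordinate-by-coordinate strategy is thus within a factor of $2\pi e/3\approx5.7$ of the optimum for all $m$ and $k$. No uniform factor below $\pi e/2\approx4.3$ is possible for such strategies. The asymptotic formulas for $J_\infty$ let $m\to\infty$ before taking the limit in $k$. We have not determined $J_m(k)$ at a fixed $k$ for $2\le m\le\infty$.

## Appendix A: Proof of Lemma 1

Write $\Sigma=3\sqrt J+M+\rho$. Since $\rho\le\sqrt J/k$, we have $\Sigma\le\sqrt J\,(3+(1+\sqrt p)/k)$.

*Case 1: $k^2\le1/3$.* Using $J<k^2$ gives $\Sigma<3k+1+\sqrt p<3.89$.

*Case 2: $1/3\le k^2\le1$.* Using $J<p/4$ gives
$$\Sigma<\tfrac32\sqrt{1+k^2}+\tfrac12\sqrt{1+k^{-2}}+\tfrac12(k+k^{-1}).$$
The right side is convex in $k$ and is below $3.89$ at both endpoints.

*Case 3: $k^2\ge1$.* Since $2-M\le r+\rho\le M$, we have $M\ge1$. Since $k^2M^2=pJ$ and $\epsilon\le1/5$, (3) gives $k^2(M^2-1)<1/25$. Hence
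$$M-1<\frac1{50k^2}\le\frac1{25p}.$$
By (2),
$$(k^2\rho-r)^2\le k^2\big(M^2-(2-M)^2\big)=4k^2(M-1)<\tfrac2{25}.$$
Thus $p\rho=(r+\rho)+(k^2\rho-r)<M+\sqrt2/5$. Also $\sqrt J=M\sqrt{1-1/p}\le M(1-\frac1{2p})$. Together these give
$$\Sigma<4M-\frac M{2p}+\frac{\sqrt2}{5p}<4+\frac1p\Big(\frac4{25}-\frac12+\frac{\sqrt2}5\Big)<4.\qquad∎$$

## Appendix B: An inequality for periodic staircases

**Lemma 4.** *Let $s:\mathbb R\to\mathbb R$ be a nondecreasing step function with finitely many jumps in each bounded interval, and with $s(x+L)=s(x)+L$ for some $L>0$. Put $u(x)=s(x)-x$. There is a continuous, $L$-periodic, piecewise-linear function $g$ with slopes $\pm1$ such that $|u|\le g\le\sup|u|$ and, for all $b,k>0$,*
$$\int_0^L2b\,(g-g'u)\,dx\le\int_0^Lk^2u^2\,dx+\frac{\lambda b^2}{k^2}L .$$

*Proof.* Let $x_j$ be the jumps of $s$, and set
$$H_j=\max\{u(x_j+),-u(x_j-)\},\qquad g(x)=\max_j\big(H_j-|x-x_j|\big).$$
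The function $u$ has slope $-1$ between its jumps, which are upward. Hence $|u|\le g\le\sup|u|$. Measuring lengths in units of $b/k^2$ reduces the claim to $b=k=1$. With $w=-g'u$, we must then show that
$$\int_0^LI(g,w)\,dx\le0,\qquad\text{where } I(g,w)=2g+2w-w^2-\lambda .$$
We use the function $\chi(g,w)=w(\lambda-2g)+w^3/3$. It is odd in $w$, and for any constant $d$,
$$\frac{d}{dg}\chi(g,g-d)=-I(g,g-d).\tag{10}$$

Cut the graph of $g$ at its local minima into *hills*, each with a rising side and a falling side. On a rising side $w=-u$, and on a falling side $w=u$. We use these formulas at the feet of the sides as well. The two feet that meet at a local minimum then have equal $g$ and opposite $w$, so their values of $\chi$ cancel. It therefore suffices to bound the integral over each hill by the sum of $\chi$ at its two feet.

Because $s$ is nondecreasing, $g-w$ is nondecreasing from foot to peak on either side. It is also nonnegative. The peak is at some $x_j$ and has height $H=H_j$, so $g-w$ tends to zero there on at least one side. On that side $w=g$ throughout. Call its foot $(g,w)=(v',v')$.

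Call the other foot $(v,w_0)$, and put $a=(v-w_0)/2\in[0,v]$. On this side $w\le g-2a$. Since $I$ is concave in $w$ with its maximum at $w=1$,
$$I(g,w)\le\bar I(g):=I\big(g,\min\{g-2a,1\}\big),\qquad \bar I(g)\ge I(g,g-2a).$$
Let $K=\int_a^H[I(g,g)+\bar I(g)]\,dg$. Using $g$ as the variable of integration, the integral over the hill is at most
$$\begin{aligned}\int_{v'}^HI(g,g)\,dg+\int_v^H\bar I(g)\,dg&\le K-\int_a^{v'}I(g,g)\,dg-\int_a^vI(g,g-2a)\,dg\\&=K+\chi(v',v')+\chi(v,w_0).\end{aligned}$$
The last step uses (10) and $\chi(a,a)+\chi(a,-a)=0$. It remains to show that $K\le0$.

*Case 1: $H\le2a+1$.* At $g=a+t$, the integrand of $K$ is
$$4a-2a^2+8t-2t^2-2\lambda\le8t-2t^2-\tfrac{56}9 .$$
With $D=H-a\ge0$, this gives $K\le D(4D-\frac23D^2-\frac{56}9)\le D(6-\frac{56}9)\le0$.

*Case 2: $H>2a+1$.* Direct integration gives
$$K=-\Big(2a-\frac{14}9\Big)^2-\frac13\Big(H-\frac{13}3\Big)^2\Big(H-\frac13\Big)\le0.\qquad∎$$

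## Appendix C: Proof of Lemma 3

Assume that $S=\{f<\infty\}$ is nonempty, since otherwise both sides vanish. Let $\phi=Tf$, let $s(x)$ be the largest minimizer in its definition, and put $u(x)=s(x)-x$. The function $\phi(x)-k^2x^2$ is a minimum of finitely many affine functions with slopes $-2k^2s$. Hence $s(x)$ is a nondecreasing step function.

*Large inputs carry little weight.* If $\pm u(x)>1$, then $\phi(x\pm1)\le\phi(x)-k^2$. Each of these two sets therefore contributes at most $e^{-\beta k^2}\int e^{-\beta\phi}$ to $\int e^{-\beta\phi}$. With $E=\{|u|\le1\}$,
$$\int_Ee^{-\beta\phi}\ge\big(1-2e^{-\beta k^2}\big)\int e^{-\beta\phi}.\tag{11}$$

*Reduction to level sets.* For $t\in\mathbb R$, the set $E_t=E\cap\{\phi<t\}$ is a finite union of bounded intervals. We will show that
$$\frac12\sum_\sigma\int(t-A^\sigma f)^+\ge\int_{E_t}(t-\phi)-\frac{\lambda b^2}{k^2}|E_t|.\tag{12}$$
Multiplying by $\beta^2e^{-\beta t}$ and integrating over $t$ turns (12) into
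$$\frac12\sum_\sigma\int e^{-\beta A^\sigma f}\ge\Big(1-\frac{\lambda\beta b^2}{k^2}\Big)\int_Ee^{-\beta\phi}.$$
Together with (11), this proves the lemma.

Fix $t$. We may assume that $L:=|E_t|>0$. Define
$$B^\pm(y)=\max\big\{(t-f(s)-2b\tau)^+:\ s\in S,\ \tau=\pm(s-y)\in[0,2]\big\},$$
where an empty maximum is zero. After a translation by $\pm1$, these functions agree almost everywhere with the two integrands on the left of (12).

*Closing the holes in $E_t$.* The map $\psi(x)=|E_t\cap(-\infty,x]|$ is nondecreasing and $1$-Lipschitz. Define periodic functions $\tilde B^\pm$ in the same way as $B^\pm$, but with each $s\in S$ replaced by the points $\psi(s)+jL$, $j\in\mathbb Z$, all carrying the value $f(s)$. We claim that
$$\int_{\mathbb R}B^\pm\ge\int_0^L\tilde B^\pm.\tag{13}$$

A positive superlevel set of $B^+$ is a union of intervals with right endpoints in $S$. Consider a gap between two consecutive right endpoints. Let $U_1$ be the union of the intervals that end before it, and $U_2$ the union of those that end after it. Up to endpoints, $U_1\cap U_2=U_1\cap(\inf U_2,\infty)$. Shrinking the gap by translating $U_2$ to the left can only enlarge this intersection, so $|U_1\cup U_2|$ does not increase.

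Replacing each $s$ by $\psi(s)$ amounts to finitely many such moves and a translation. Reducing modulo $L$ cannot increase the measure either. Integrating over the levels proves (13) for $B^+$, and the argument for $B^-$ is symmetric.

*Applying Lemma 4.* Apart from finitely many points, $\psi$ is a measure-preserving bijection from $E_t$ to $[0,L)$. Set $\tilde s(\psi(x))=\psi(s(x))$ for $x\in E_t$, taking the right-continuous version. This is a nondecreasing step function with values in $[0,L]$. Extended by $\tilde s(\xi+L)=\tilde s(\xi)+L$, it satisfies the hypotheses of Lemma 4. Its displacement $\tilde u(\xi)=\tilde s(\xi)-\xi$ obeys $|\tilde u(\psi(x))|\le|u(x)|\le1$. The function $g$ of Lemma 4 therefore has $g\pm\tilde u\in[0,2]$.

The maps $\xi\mapsto\xi\mp g(\xi)$ are continuous, piecewise linear and nondecreasing, and they commute with translation by $L$. For $\xi=\psi(x)$, use the point $\tilde s(\xi)$ in the definition of $\tilde B^\pm$ to get
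$$\tilde B^\pm\big(\xi\mp g(\xi)\big)\ge t-f(s(x))-2b\big(g(\xi)\pm\tilde u(\xi)\big).$$
Multiply by $(1\mp g')/2\ge0$, integrate over a period, and add the two inequalities:
$$\begin{aligned}\frac12\int_0^L(\tilde B^++\tilde B^-)&\ge\int_{E_t}\big(t-f(s(x))\big)\,dx-\int_0^L2b\,(g-g'\tilde u)\,d\xi\\&\ge\int_{E_t}\big(t-f(s(x))-k^2u(x)^2\big)\,dx-\frac{\lambda b^2}{k^2}L .\end{aligned}$$
The second step uses Lemma 4 and $|\tilde u(\psi(x))|\le|u(x)|$. The last integrand is $t-\phi(x)$, so (13) gives (12). ∎
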